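# Short-Term Fairness in Dynamic Multi-server Power Scheduling: A Worst-Case $T^{2/5}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the long-run fairness of opportunistic power scheduling can be strengthened to a guarantee on every window of $T$ time-slots. We measure how much each mobile lags behind an ideal time-sharing schedule that is optimal for a fixed vector of positive weights. For smooth sigmoidal utilities with positive slope at the origin and exponential saturation, such as the logistic utility, the optimal worst-case weighted mean lag is $\Theta(T^{2/5})$. The upper bound holds for every channel sequence and any number of mobiles. The lower bound holds against every causal scheduler, in systems whose population and processing gain grow polynomially with $T$. The corresponding orders are $T^{1/3}$ for fixed-power scheduling and $T^{1/2}$ for threshold utilities.

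## I. Introduction

A wireless scheduler gains efficiency by following the channel, and fairness constraints keep it from neglecting poorly placed mobiles. These constraints usually concern long-run averages, whereas a user experiences service over finite windows. In fair queueing, this issue is studied by bounding the *lag* behind an ideal fluid schedule on every sample path [1].

Lee, Mazumdar, and Shroff [2] developed opportunistic scheduling for "dynamic multi-server" systems, in which the base-station chooses both how many mobiles to serve and their powers. They showed that this can be much more efficient than serving one mobile at a time. Their guarantees are asymptotic. With sigmoidal utilities, the utility region of a time-slot is non-convex, so the best long-run performance may require alternating between very different allocations. We ask how evenly this alternation can be carried out.

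Short-term fairness for opportunistic scheduling with fixed interfaces is considered in [3]. The closest quantitative results come from balancing games. The general argument for such games [4] gives a mean lag of $O(T^{1/2})$ in our model, and we know of no better earlier bound. For fixed service rates, the known rate is a cube root. The carpool problem has an $\Omega(T^{1/3})$ lower bound [5]; see [6] for a recent analysis of the greedy rule. For the variable-processor cup game [7] with $M$ cups, Kuszmaul and Narayanan [8] show that the optimal backlog is $\Theta(T^{1/3}\log^{2/3}(M^3/T+1))$ when $\log M<T\le M^3$.

Neither exponent is correct for smooth power scheduling. One distant mobile can displace a whole group of nearby mobiles, which makes the problem harder than the fixed-rate games. On the other hand, the base-station can shift a little power among the served mobiles at a second-order cost. We prove that the resulting exponent is exactly $2/5$. Informally, when lags are of order $b$, these shifts fail to protect only groups whose lags lie within about $\sqrt b$ of each other. Such a group is a fraction $b^{-1/2}$ of the population, so building up a variance of $b^2$ takes $b^{5/2}$ time-slots.

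Our lower bound develops the pigeonhole and potential arguments of [5], [8]. Our scheduler uses exponential weights with the fixed-share step of [9]. Its pairwise debts and records have precedents in the pairwise accounting of [5] and in the pair potential and checkpoints of [8]. The quadratic cost of small rate adjustments is familiar from [10].

Section II gives the model, Section III the scheduler, and Section IV the lower bound. Section V treats fixed powers and threshold utilities, and Section VI concludes.

## II. System Model

We use the downlink model of [2], with $M$ mobiles, power limit $P_T$, and finitely many channel states. In state $s$, the signal quality of mobile $i$ is

$$\gamma_i=\frac{N_iG_{s,i}P_i}{\theta G_{s,i}(P-P_i)+I_{s,i}},\qquad P=\sum_jP_j\le P_T.\tag{1}$$

Here $P_i\ge0$ is its power, $N_i\ge1$ its processing gain, $G_{s,i}\ge0$ its path gain, and $I_{s,i}>0$ its noise and intercell interference. The orthogonality factor is $\theta\in[0,1]$. The mobile receives utility $u_i=U_i(\gamma_i)$.

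A utility $U:[0,\infty)\to[0,1)$ is *$\kappa$-regular* if it is $C^2$, $U(0)=0$, and

$$\kappa^{-1}(1-U)\le U'\le\kappa(1-U),\qquad |U''|\le\kappa(1-U).$$

It is *sigmoidal* if, for some $\beta>0$, $U''>0$ on $[0,\beta)$ and $U''<0$ on $(\beta,\infty)$. The normalized logistic utilities used in [2] have both properties. Indeed, they satisfy $U'=a\varsigma(1-U)$ and $U''=a(1-2\varsigma)U'$, where $\varsigma=1/(1+e^{-a(\gamma-\beta)})$.

Define $\psi_i(v)=\gamma/(N_i+\theta\gamma)$ with $\gamma=U_i^{-1}(v)$. Equation (1) says that $P_i=(\theta P+I_{s,i}/G_{s,i})\psi_i(u_i)$. Summing over $i$ shows that the achievable utility vectors form the compact set

$$A_s=\Big\{u\in[0,1)^M:\sum_ic_{s,i}\psi_i(u_i)\le1\Big\},\qquad c_{s,i}=\theta+\frac{I_{s,i}}{G_{s,i}P_T}.\tag{2}$$

Mobiles with zero gain have $u_i=0$ and are omitted from the sum.

Fix weights $\lambda_i>0$ with $\sum_i\lambda_i=1$, and let $A_s^\lambda$ be the set of maximizers of $\lambda\cdot u$ on $A_s$. An *efficient fluid schedule* assigns to each state a finite convex combination $\bar u_s$ of points of $A_s^\lambda$. We call these points its *components*.

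*Remark 1:* When time-sharing is allowed, optimal schedules for the minimum performance and utility based fairness problems of [2] have this form, provided that optimal multipliers exist and the resulting weight factors are positive. The vector $\lambda$ consists of those factors, normalized.

A *causal scheduler* knows the system, $\lambda$, and the fluid schedule. In time-slot $t$ it observes $s_t$ and chooses $u(t)\in A_{s_t}$. On a window $W$ of consecutive time-slots, the *lag* of mobile $i$ and the *mean lag* are

$$D_i(W)=\sum_{t\in W}\big(\bar u_{s_t,i}-u_i(t)\big),\qquad \bar D(W)=\sum_i\lambda_iD_i(W)^+.$$

Both schedules see the same channel, so a poor channel does not itself count as lag. Efficiency gives $\sum_i\lambda_iD_i(W)\ge0$, and hence

$$\sum_i\lambda_i|D_i(W)|\le2\bar D(W).\tag{3}$$

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $\kappa$ in the upper bound and only on $U$ in the lower bound.

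## III. Power Scheduling with Short-Term Fairness

**Proposition 1:** *Suppose that all utilities are $\kappa$-regular, and fix an efficient fluid schedule and $T\ge2$. Each of the following guarantees is achieved by a deterministic causal scheduler, for every channel sequence and every window $W$ of at most $T$ time-slots:*

*(a)* $\bar D(W)\le CT^{2/5}$;

*(b)* $\max_iD_i(W)\le CT^{2/5}\log^{3/5}(T/\lambda_{\min})$, *where* $\lambda_{\min}=\min_i\lambda_i$.

We construct the scheduler and prove the proposition in the following three subsections.

### A. Prices and Debts

Fix $b>0$ and $\omega$ with $20/b\le\omega\le1$. A *ledger* consists of prices $x_i>0$, records $y_i>0$, and debts $f_{ij}=-f_{ji}$ subject to

$$|f_{ij}|\le b\min(y_i,y_j).\tag{4}$$

Its *accounts* and its *potential* are

$$X_i=b\log(x_iy_i)+\sum_j\lambda_jf_{ij},\qquad \Psi=b\sum_i\lambda_i(x_i+y_i)+\frac{\omega}{2b}\sum_{i<j}\lambda_i\lambda_jf_{ij}^2.$$

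Lag will be charged to the accounts. The debts let mobiles with nearly equal prices exchange lag at very little cost in potential.

A ledger is *balanced* if $x_i\le y_i$ for every $i$, and each $f_{ij}$ is the point of the interval (4) closest to $(b/\omega)(x_i-x_j)$.

**Lemma 1:** *Every ledger can be replaced by a balanced ledger with the same accounts, no smaller records, and no larger potential.*

*Proof:* See Appendix A. ■

For a vector $v$, write $V(v)=\sum_i\lambda_ix_iv_i$. Squares and absolute values of vectors are taken coordinatewise. For $r>0$, define

$$R(v,r)=\sum_{i:\,|x_i-r|>\omega r/8}\lambda_i|v_i|(x_i+r).$$

This measures the part of $v$ that lies outside a narrow band of prices.

**Lemma 2:** *Let the ledger be balanced, $u\in A_s^\lambda$, and $u+\delta\in A_s$. Suppose that for each component $u'$ of $\bar u_s$ there is an $r>0$ with*

$$\frac4bR(u'-u,r)\le V(u+\delta-u')-\frac2bV(\delta^2).\tag{5}$$

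*Then the prices and debts can be updated, respecting (4), so that each $X_i$ changes by $\bar u_{s,i}-u_i-\delta_i$ and $\Psi$ increases by at most $\omega/b$.*

*Proof:* See Appendix B. ■

### B. Power Adjustment

The next lemma is the only place where the upper bound uses the form of the region (2).

**Lemma 3:** *For $\kappa$-regular utilities, there is a constant $C_1\ge20$ with the following property. If $b\ge C_1$ and $\omega=\sqrt{C_1/b}$, then for every state and all positive prices there exist $u$ and $\delta$ satisfying the conditions of Lemma 2.*

*Proof:* See Appendix C. ■

### C. Implementation

Take $\omega$ as in Lemma 3. An *epoch* lasts $T_0=\lfloor b^2/\omega\rfloor=\Theta(b^{5/2})$ time-slots. It starts from a positive vector $p$ with $\lambda\cdot p=1$, and from the ledger $x=y=p$, $f=0$. In each time-slot, the base-station does the following.

1. It balances the ledger by Lemma 1.
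2. It transmits the vector $u+\delta$ of Lemma 3 and updates the ledger by Lemma 2.
3. It adds $y_i/T_0$ to each $x_i$.

Initially $\Psi=2b$, and step 3 multiplies $\Psi$ by at most $1+1/T_0$. Throughout the epoch, therefore, $\Psi\le e(2b+T_0\omega/b)\le9b$. Together with (4), this gives

$$\sum_i\lambda_i(x_i+y_i)\le9,\qquad\Big|\sum_j\lambda_jf_{ij}\Big|\le9b.$$

At the end of any time-slot, put $p_i'=(x_i+y_i)/\sum_j\lambda_j(x_j+y_j)$. Since records never decrease, $p_i/9\le p_i'\le1/\lambda_i$. Each account rises by at least the lag incurred. Hence, if $W$ runs from the start of the epoch to this time-slot,

$$D_i(W)\le b\log\frac{x_iy_i}{p_i^2}+9b\le2b\log\frac{p_i'}{p_i}+14b.\tag{6}$$

Between time-slots, $x_iy_i\ge p_i^2/T_0$. Thus, if $W$ starts later in the epoch, (6) holds with an additional term $b\log T_0+9b$.

A *frame* consists of $\Lambda$ epochs. The first has $p=(1,\ldots,1)$, and each later one starts from the final $p'$ of its predecessor. Frames are repeated indefinitely. We choose $b$ so that $\Lambda T_0\ge T$. A window of at most $T$ time-slots then meets at most two frames, so it suffices to consider windows inside one frame.

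For part (a), take $\Lambda=1$ and $b=CT^{2/5}$. Since $\log p_i'\le p_i'$ and $\lambda\cdot p'=1$, (6) bounds the mean lag of every initial segment by $16b$. Any window in the frame is a difference of two initial segments, so (3) gives $\bar D(W)\le48b$.

For part (b), take $\Lambda=\lceil\log(T/\lambda_{\min})\rceil$. If $\Lambda\ge T$, the claim follows from $D_i(W)\le T$. Otherwise take $b=C(T/\Lambda)^{2/5}$, so that $T_0=O(T)$. Summing (6) over the epochs that meet $W$ gives

$$D_i(W)\le2b\log(9^\Lambda/\lambda_i)+14b\Lambda+b\log T_0+9b\le Cb\Lambda.$$

This proves Proposition 1. ■

## IV. Lower Bound

We now show that the exponent cannot be improved, even with identical utilities, equal utility shares, and a known i.i.d. channel.

**Proposition 2:** *Let $U$ be regular and sigmoidal, and let $\theta\in[0,1]$. For every $T\ge C$ and $N\ge CT^{2/5}$, there is a system with the following properties.*

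*(a) It has at most $CT^{3/5}$ mobiles, all with utility $U$ and processing gain $N$, and its channel is i.i.d. across time-slots.*

*(b) It has an efficient fluid schedule that maximizes the expected total utility among time-sharing schedules giving all mobiles equal expected utility.*

*(c) Relative to this schedule, every causal scheduler, possibly randomized, almost surely has infinitely many windows $W$ of at most $T$ time-slots with $\bar D(W)\ge cT^{2/5}$.*

Since $\max_iD_i(W)^+\ge\bar D(W)$, the bound also applies to the worst mobile. We give the construction and then prove part (c).

### A. Construction

Write $\psi$ for the common function $\psi_i$.

**Lemma 4:** *There is an integer $k\ge4$, depending only on $U$, such that for $N\ge C$ there is a $u^*\in[c,1-c]$ satisfying, with $u_0=u^*/k$,*

$$\frac{\psi(v)}{\psi(u^*)}\ge\frac v{u^*}+c\big((v-u^*)^+\big)^2\quad(0\le v<1),$$

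$$\frac{\psi(pu_0)}{\psi(u_0)}\ge p+cp(1-p)\quad(0\le p\le1).$$

*Proof:* See Appendix D. ■

Let $n$ be a positive integer, and let $\eta>0$ be a small constant fixed below. Put $L=100n$ and $J=\lceil2\sqrt n/\eta\rceil$. There are $J$ *far* mobiles and $kLJ$ *near* mobiles.

A state $(j,H)$ consists of a far mobile $j$ and a set $H$ of $L$ near mobiles. All states are equally likely. In state $(j,H)$, set

$$c_{s,j}=\frac1{\psi(u_0)},\qquad c_{s,i}=\frac1{L\psi(u^*)}\quad(i\in H),$$

and give all other mobiles zero gain. For $N\ge Cn$ these coefficients exceed $\theta$, so they are realized by positive gains in (2).

Give each near mobile weight $1$ and each far mobile weight $kL$. Dividing by the total $Z=2kLJ$ defines $\lambda$. The base-station can give $u_0$ to $j$ alone, or $u^*$ to every member of $H$. Both allocations have weighted utility $Lu^*$. The fluid schedule uses each with probability $1/2$.

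For any $u\in A_s$, write $u_j=pu_0$ with $p\in[0,1]$, and write its weighted utility as $Lu^*(1-\ell)$. Let $\operatorname{avg}$ denote the average over $H$. By (2) and Lemma 4,

$$\ell=1-p-\frac{\operatorname{avg}u_i}{u^*}\ \ge\ cp(1-p)+c\operatorname{avg}\big((u_i-u^*)^+\big)^2.\tag{7}$$

Thus $\ell\ge0$, and the fluid schedule is efficient. It gives every mobile expected utility $u^*/(2kJ)$. Because it maximizes the weighted utility, no schedule gives all mobiles a larger common value. This proves part (b).

Inequality (7) also shows that an allocation with small loss is close to one of the two components. If $p\ge1/2$, then $\operatorname{avg}u_i\le u^*(1-p)\le C\ell$. If $p<1/2$, then $\operatorname{avg}(u^*-u_i)=u^*(p+\ell)\le C\ell$ and $\operatorname{avg}(u_i-u^*)^+\le C\sqrt\ell$. Since $\ell\le1$, in both cases there is a sign $\sigma$ with

$$\sum_{i\in H}\Big|\bar u_{s,i}-u_i-\frac{\sigma u^*}2\Big|\le CL\sqrt\ell.\tag{8}$$

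### B. Unfavorable Channel Sequences

We first fix vectors $\varepsilon^1,\ldots,\varepsilon^L\in\{\pm1\}^n$ such that

$$\sum_{l=1}^L|\sigma\cdot\varepsilon^l|\ge\frac{L\sqrt n}{16}\quad\text{for all }\sigma\in\{\pm1\}^n.\tag{9}$$

They exist by a standard random construction. For fixed $\sigma$ and uniform $\varepsilon$, the Paley–Zygmund inequality gives $\Pr(|\sigma\cdot\varepsilon|\ge\sqrt n/2)\ge3/16$. By Hoeffding's inequality, fewer than $L/8$ of $L$ independent vectors have this property with probability at most $e^{-L/128}<2^{-n}$. A union bound gives (9).

We now choose the states adaptively, in batches of $n$ time-slots. Let $q$ be the lag vector accumulated since the first batch began. Divide $[-n,n]$ into $J$ equal cells with centers $z_1,\ldots,z_J$, one for each far mobile. Each cell has length at most $\eta\sqrt n$.

If the mean lag exceeds $n/8$ between batches, we stop. Otherwise, (3) shows that at least half of the near mobiles have $|q_i|\le n$. Since $k\ge4$, some cell $j$ contains the lags of $2L$ near mobiles. Arrange them in $L$ pairs, and label the members of pair $l$ by $\varepsilon^l$ and $-\varepsilon^l$. Let $H_t$ be the $L$ mobiles whose label has $t$-th coordinate $+1$. The next batch is $(j,H_1),\ldots,(j,H_n)$.

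To bound the number of batches, define $\phi$ by $\phi(0)=0$, with $\phi'=1$ below $-2n$, $\phi'=2$ above $2n$, and $\phi'$ linear in between. Put

$$\Phi=\sum_{i\text{ near}}\phi(q_i)+kL\sum_{j\text{ far}}\phi'(z_j)q_j.$$

Initially $\Phi=0$, and $\Phi$ is always at most $2Z$ times the mean lag.

Consider one batch. Let $\ell_t$ and $\sigma_t$ be the losses and signs in (8), let $E=\sum_t\ell_t$, and let $q'$ be the final lag vector. The sums below run over the $2L$ selected mobiles. Their lags stay in $[-2n,2n]$, where $\phi''=1/(4n)$. The total weighted lag, including that of $j$, increases by $Lu^*E$. Expanding $\phi$ about $z_j$ gives

$$\begin{aligned}\Delta\Phi&=\phi'(z_j)Lu^*E+\frac1{8n}\sum_i\big[(q_i'-z_j)^2-(q_i-z_j)^2\big]\\&\ge Lu^*E+\frac1{8n}\sum_i(q_i'-z_j)^2-\frac{L\eta^2}{16}.\end{aligned}\tag{10}$$

By (8), the difference of the two lags in pair $l$ changes by $(u^*/2)\,\sigma\cdot\varepsilon^l$, up to errors whose total over all pairs is at most $CL\sum_t\sqrt{\ell_t}\le CL\sqrt{nE}$. Hence, by (9),

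$$\sum_i|q_i'-z_j|\ge L\sqrt n\,\big(u^*/32-\eta-C\sqrt E\big).\tag{11}$$

Choose a constant $E_0>0$ with $C\sqrt{E_0}\le u^*/128$, and require $\eta\le u^*/128$. If $E>E_0$, the first term in the last line of (10) is at least $cL$. If $E\le E_0$, then (11) and the Cauchy–Schwarz inequality show that the second term is at least $cL$. This constant does not depend on $\eta$. Fixing $\eta$ small enough, we obtain $\Delta\Phi\ge cL$ in every batch.

Until we stop, $\Phi\le Zn/4=kLJn/2$. We therefore stop after $O(Jn)=O(n^{3/2})$ batches, that is, after $O(n^{5/2})$ time-slots. Take $n=\lfloor cT^{2/5}\rfloor$ with $c$ small. The mean lag then exceeds $n/8$ within $T$ time-slots, and $M=(kL+1)J=O(T^{3/5})$, which gives part (a).

Finally, let $S$ be the number of states, and divide time into blocks of length $T$. Our rule prescribes each state from the past alone. Conditionally on everything before a block, the i.i.d. channel follows the rule in that block with probability at least $S^{-T}$. Almost surely it does so in infinitely many blocks. This proves Proposition 2. ■

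*Remark 2:* These windows may be rare. Proposition 2 limits guarantees that must hold on every window, and it makes no claim about a typical window.

## V. Fixed Powers and Threshold Utilities

For comparison, consider a *fixed-power* system. In state $s$ it may serve any set of at most $k_s$ mobiles, and mobile $i$ receives a prescribed utility $a_{s,i}\in[0,1]$ when served. This includes single-server scheduling. We also consider the threshold utility $U(\gamma)=\mathbf 1\{\gamma\ge1\}$, which models a single discrete rate.

**Proposition 3:** *Consider efficient fluid schedules and windows of at most $T$ time-slots. The optimal mean lag, in the worst case over systems and channel sequences, is $\Theta(T^{1/3})$ for fixed-power systems and $\Theta(T^{1/2})$ for power scheduling with threshold utilities.*

*Proof:* See Appendix E. ■

The fixed-power upper bound carries the exponent of [8] over to channel-dependent rates. The other three bounds adapt the classical arguments of [4], [5].

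## VI. Conclusion

For regular sigmoidal utilities, we have shown that the optimal worst-case mean lag behind an efficient fluid schedule is $\Theta(T^{2/5})$. Dynamic multi-server scheduling therefore has a polynomial cost in short-term fairness relative to fixed-power scheduling. Replacing a discrete utility by a smooth one, as suggested in [2], also changes the order of the best guarantee.

In the systems of Section IV, $1/\lambda_{\min}=O(T^{3/5})$, so the lag of the worst mobile is determined up to a factor of $\log^{3/5}T$. We have not settled that factor, or the rate when the population or processing gain is fixed. Our scheduler solves non-convex problems in each time-slot, and we make no claim about its running time.

## Appendix

### A. Proof of Lemma 1

Minimize $\Psi$ over ledgers with the given accounts and with records at least the given records. With the accounts fixed, $x$ is a continuous positive function of $(y,f)$. The sublevel sets are compact, so a minimizer exists.

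If it had $x_i>y_i$, replacing both by $\sqrt{x_iy_i}$ would preserve the accounts and (4) and decrease $\Psi$. Thus $x_i\le y_i$. With the accounts and records fixed,

$$\frac{\partial\Psi}{\partial f_{ij}}=\lambda_i\lambda_j\Big(x_j-x_i+\frac\omega bf_{ij}\Big).$$

The first-order condition on the interval (4) gives the required value of $f_{ij}$. ■

### B. Proof of Lemma 2

Fix a component $u'$ and its number $r$, and put $d=u'-u$. Then $|d_i|\le1$ and $\lambda\cdot d=0$. We construct an antisymmetric matrix $h$, with residual $e_i=d_i-\sum_j\lambda_jh_{ij}$, such that:

1. $f+h$ satisfies (4);
2. $|e_i|\le1$ and $V(|e|)\le2R(d,r)+5/b$;
3. replacing $f$ by $f+h$ increases the quadratic term of $\Psi$ by at most $V(d-e)+\omega/(2b)$.

Let $B=\{i:|x_i-r|\le\omega r/8\}$, $m_\pm=\sum_{i\in B}\lambda_id_i^\pm$, and $m=\max(m_+,m_-)$.

If $mr<2/b$, take $h=0$. The set $B$ contributes at most $(9r/8)\,2m\le5/b$ to $V(|e|)$, and its complement contributes at most $R(d,r)$.

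Otherwise, put $h_{ij}=(d_i^+d_j^--d_i^-d_j^+)/m$ for $i,j\in B$, and $h_{ij}=0$ elsewhere. For $i,j\in B$, we have $(b/\omega)|x_i-x_j|\le br/4$, while the limit in (4) is at least $7br/8$. Since the ledger is balanced, $f_{ij}=(b/\omega)(x_i-x_j)$. As $|h_{ij}|\le1/m\le br/2$, property 1 follows.

For $i\in B$, we have $e_i=d_i^+(1-m_-/m)-d_i^-(1-m_+/m)$. Hence $|e_i|\le|d_i|$ and

$$\sum_{i\in B}\lambda_i|e_i|=|m_+-m_-|\le\sum_{i\notin B}\lambda_i|d_i|.$$

Thus $V(|e|)\le\sum_{i\notin B}\lambda_i|d_i|(x_i+9r/8)\le2R(d,r)$, which is property 2.

The quadratic term increases by

$$\sum_{i<j}\lambda_i\lambda_j(x_i-x_j)h_{ij}+\frac\omega{2b}\sum_{i<j}\lambda_i\lambda_jh_{ij}^2.$$

The first sum equals $V(d-e)$, and the second sum is at most $m_+m_-/m^2\le1$. This proves property 3.

Now let $\mathbb E$ denote averaging over the components $u'$ with their coefficients in $\bar u_s$. Replace $f$ by $f+\mathbb Eh$, and replace $x_i$ by $x_i\exp((\mathbb Ee_i-\delta_i)/b)$. Constraint (4) is preserved, and the accounts change as required. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, convexity, and $e_i^2\le|e_i|$, we obtain

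$$\Delta\Psi\le\mathbb E\Big[V(u'-u-\delta)+\frac2bV(\delta^2)+\frac2bV(|e|)\Big]+\frac\omega{2b}.$$

By property 2 and (5), this is at most $10/b^2+\omega/(2b)\le\omega/b$. ■

### C. Proof of Lemma 3

*Step 1: Feasible adjustments.* We claim that there is a constant $C_0\ge1$ such that, for $u,u'\in A_s^\lambda$ and $\Delta=(u-u')^+$,

$$\max_i|\xi_i|\le\frac1{C_0},\quad\sum_i\lambda_i\Delta_i(\xi_i+C_0\xi_i^2)\le0\quad\Longrightarrow\quad(u_i+\Delta_i\xi_i)_i\in A_s.\tag{12}$$

We have $\psi_i'(v)=N_i/((N_i+\theta\gamma)^2U_i'(\gamma))$, where $\gamma=U_i^{-1}(v)$. Let $v\ge v'$ and $z=U_i^{-1}(v)-U_i^{-1}(v')$. Regularity and $\theta\le N_i$ give

$$\frac{1-v'}{1-v}\le e^{\kappa z},\qquad\frac{\psi_i'(v)}{\psi_i'(v')}\ge\frac{e^{z/\kappa}}{\kappa^2(1+z)^2}\ge c,\qquad|(\log\psi_i')'(v)|\le\frac{\kappa(\kappa^2+2)}{1-v}.\tag{13}$$

We may assume $u\ne u'$, so that both vectors are nonzero. The Karush–Kuhn–Tucker conditions are then necessary at both, since $\psi_i'>0$. They give $\nu>0$ such that $\lambda_i\le\nu c_{s,i}\psi_i'(u_i)$ for every mobile with positive gain, with equality if $u_i>0$. They give a corresponding $\nu'$ for $u'$.

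Since $\lambda\cdot u=\lambda\cdot u'$, some $j$ has $u_j'>u_j$. Then $\nu'\psi_j'(u_j')\le\nu\psi_j'(u_j)$, and (13) gives $\nu'\le C\nu$.

If $\Delta_i>0$, the same conditions give $\nu\psi_i'(u_i)\le\nu'\psi_i'(u_i')$, so $\psi_i'(u_i)/\psi_i'(u_i')\le C$. By the second bound in (13), the corresponding $z$ is at most $C$. By the first bound,

$$\Delta_i\le1-u_i'\le C(1-u_i).$$

For large $C_0$, the adjustment $\delta_i=\Delta_i\xi_i$ therefore satisfies $|\delta_i|\le\min(u_i,(1-u_i)/2)$. On this range, the third bound in (13) gives $\psi_i''\le C\psi_i'(u_i)/(1-u_i)$. Taylor's theorem yields

$$c_{s,i}\big[\psi_i(u_i+\delta_i)-\psi_i(u_i)\big]\le\frac{\lambda_i}\nu\Delta_i(\xi_i+C_0\xi_i^2).$$

Summing over $i$ proves (12).

*Step 2: Gain from dispersed prices.* Define

$$F(u)=\max\Big\{V(\delta)-\frac2bV(\delta^2):u+\delta\in A_s\Big\}\ge0.$$

We claim that for all $u,u'\in A_s^\lambda$ there is an $r>0$ with

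$$\omega^2R(u'-u,r)\le C_2\big(F(u)+F(u')+|V(u-u')|\big),\tag{14}$$

where $C_2$ depends only on $\kappa$.

Assume $u\ne u'$, and let $m=\lambda\cdot(u-u')^+=\lambda\cdot(u'-u)^+$. Let $\langle\cdot\rangle$ denote the average over mobiles with weights $\lambda_i\Delta_i/m$. Put

$$r=\langle x\rangle,\qquad\chi_i=\frac{x_i-r}{x_i+r},\qquad\rho(x,r)=\frac{(x-r)^2}{x+r},\qquad Q=\langle\rho(x,r)\rangle.$$

Let $v=\langle\chi^2\rangle-\langle\chi\rangle^2$. Then $v\le1$, $rv\le Q$, and

$$\langle x(\chi-\langle\chi\rangle)\rangle=\langle(x+r)\chi^2\rangle=Q.$$

Take $\tau=1/(4C_0)$ and $\xi_i=\tau(\chi_i-\langle\chi\rangle-v/2)$. Then $|\xi_i|\le1/C_0$ and

$$\langle\xi+C_0\xi^2\rangle=-\frac{\tau v}2+\frac\tau4\Big(v+\frac{v^2}4\Big)\le0,$$

so (12) applies. Moreover, $\langle x\xi\rangle=\tau(Q-rv/2)\ge\tau Q/2$, and

$$\langle x\xi^2\rangle\le3\tau^2\big(\langle x\chi^2\rangle+r\langle\chi\rangle^2+rv^2/4\big)\le4\tau^2Q\le\tau Q.$$

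As $b\ge8$, it follows that $F(u)\ge m\tau Q/4$. In other words,

$$\sum_i\lambda_i(u_i-u_i')^+\rho(x_i,r)\le16C_0F(u).$$

The same inequality holds with $u$ and $u'$ exchanged and with the corresponding mean $r'$. Also, $m|r-r'|=|V(u-u')|$.

The quantity $\rho(x,r)$ lies between $(\sqrt x-\sqrt r)^2$ and $2(\sqrt x-\sqrt r)^2$. Hence $\rho(x,r)\le4\rho(x,r')+4|r-r'|$, and

$$\sum_i\lambda_i|u_i-u_i'|\rho(x_i,r)\le64C_0\big(F(u)+F(u')+|V(u-u')|\big).$$

Finally,

$$|x_i-r|>\omega r/8\quad\Longrightarrow\quad\omega(x_i+r)\le17|x_i-r|.\tag{15}$$

For such $i$, we have $\omega^2(x_i+r)\le289\rho(x_i,r)$. This proves (14) with $C_2=289\cdot64\,C_0$.

*Step 3: Choice of the allocation.* Choose the component $u$ of $\bar u_s$ that maximizes $V(u)+F(u)/2$, and let $\delta$ attain $F(u)$. For any component $u'$, the right side of (5) is

$$Y=V(u-u')+F(u)\ge\tfrac12\big(F(u)+F(u')\big).$$

Thus $0\le F(u)\le2Y$, and $|V(u-u')|=|Y-F(u)|\le Y$. By (14), $\omega^2R(u'-u,r)\le3C_2Y$. Taking $C_1=12C_2$ gives (5). ■

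### D. Proof of Lemma 4

Let $\Gamma=U^{-1}$. Then $\Gamma''<0$ on $[0,U(\beta))$, $\Gamma''>0$ on $(U(\beta),1)$, and $\Gamma(v)\to\infty$ as $v\to1$.

The derivative of $\Gamma(v)/v$ has the sign of $v\Gamma'(v)-\Gamma(v)$. This expression vanishes at $0$ and has derivative $v\Gamma''(v)$. Hence $\Gamma(v)/v$ decreases to a unique minimum at some $v^*>U(\beta)$ and then increases. Its second derivative at $v^*$ is $\Gamma''(v^*)/v^*>0$.

As $N\to\infty$, the function $N\psi=\Gamma/(1+\theta\Gamma/N)$ converges to $\Gamma$ in $C^2$ on compact subsets of $[0,1)$, uniformly in $\theta$. Since $N\psi$ is increasing, $N\psi(v)/v$ is also uniformly large near $1$ when $N$ is large. For $N\ge C$, it therefore has a global minimizer $u^*$ near $v^*$, with

$$\frac{N\psi(v)}v\ge\frac{N\psi(u^*)}{u^*}+c(v-u^*)^2\qquad(0<v<1).$$

Multiplying by $v/(N\psi(u^*))$ gives the first inequality of the lemma.

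Choose $k\ge4$ with $1/k\le U(\beta)/2$. For $N\ge C$, we have $(N\psi)''\le-c$ on $[0,u_0]$. Hence $N\psi(pu_0)\ge pN\psi(u_0)+(c/2)u_0^2p(1-p)$, which gives the second inequality. ■

### E. Proof of Proposition 3

*Fixed powers, upper bound.* If $A_s^\lambda$ is a single point, (5) holds with $\delta=0$. Otherwise, its members differ only in which mobiles they serve among those tied at the cutoff value of $\lambda_ia_{s,i}$. Let $u$ serve the tied mobiles with the largest prices. Let $r$ be the smallest of their prices, and take $\delta=0$. For $u'\in A_s^\lambda$, the identity $\lambda\cdot(u-u')=0$ and (15) give

$$V(u-u')=\sum_i\lambda_i|u_i-u_i'|\,|x_i-r|\ge\frac\omega{17}R(u'-u,r).$$

Thus (5) holds with $\omega=68/b$ and $b\ge68$. Lemmas 1 and 2 do not use (2), so Section III-C applies with $T_0=\Theta(b^3)$. It gives mean lag $O(T^{1/3})$.

*Fixed powers, lower bound.* Take one server and $12n$ equally weighted mobiles. A state is a pair of mobiles with unit utility, all others having zero utility, and the fluid schedule gives each of the two $1/2$. All lags are multiples of $1/2$.

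While the mean lag is at most $n/4$, at least $6n$ lags lie in $[-n,n]$ by (3), so two of them coincide. Presenting that pair increases $\sum_i\phi(q_i)$ by at least $1/(16n)$, with $\phi$ as in Section IV. This sum is at most $6n^2$ while the mean lag is at most $n/4$. Hence the mean lag exceeds $n/4$ within $O(n^3)$ time-slots.

*Threshold utilities, upper bound.* Let $q$ be the current lag vector. Some component $u$ satisfies $\sum_i\lambda_iq_i(\bar u_{s,i}-u_i)\le0$, and choosing it increases $\sum_i\lambda_iq_i^2$ by at most $1$. Restarting every $T$ time-slots gives mean lag $O(\sqrt T)$.

*Threshold utilities, lower bound.* Let $\theta=0$. Take one far mobile of weight $1/3$, and equally weighted near mobiles indexed by $\varepsilon\in\{\pm1\}^T$. In state $t$, the far mobile needs power $P_T$, each member of $H_t=\{\varepsilon:\varepsilon_t=1\}$ needs $P_T/|H_t|$, and the others have zero gain. The fluid schedule serves the far mobile or all of $H_t$, each with probability $1/2$, and is efficient.

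Every allocation is dominated by one of these two, so we may assume that the scheduler uses only them. Present the states $1,\ldots,T$, and encode the scheduler's choices by signs $\sigma_t$. The final lags of $\varepsilon$ and $-\varepsilon$ differ by $|\sigma\cdot\varepsilon|/2$, whose average over $\varepsilon$ is $\Omega(\sqrt T)$. By (3), the mean lag is $\Omega(\sqrt T)$. ■

## References

[1] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Transactions on Networking*, vol. 1, no. 3, 1993.

[2] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Opportunistic power scheduling for dynamic multi-server wireless systems," *IEEE Transactions on Wireless Communications*, vol. 5, no. 6, 2006.

[3] S. S. Kulkarni and C. Rosenberg, "Opportunistic scheduling: Generalizations to include multiple constraints, multiple interfaces, and short term fairness," *Wireless Networks*, vol. 11, 2005.

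[4] J. Spencer, "Balancing games," *Journal of Combinatorial Theory, Series B*, vol. 23, 1977.

[5] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts, "Fairness in scheduling," *Journal of Algorithms*, vol. 29, no. 2, 1998.

[6] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, "The cube-root phenomenon in online carpooling," arXiv:2609.21348, 2026.

[7] W. Kuszmaul and A. Westover, "The variable-processor cup game," in *Innovations in Theoretical Computer Science*, 2021.

[8] W. Kuszmaul and S. Narayanan, "Optimal time-backlog tradeoffs for the variable-processor cup game," arXiv:2205.01722, 2022.

[9] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, no. 2, 1998.

[10] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Transactions on Information Theory*, vol. 48, no. 5, 2002.
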